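# Beyond a Single Share: The Approximability of Adaptive Influence Maximization with Intermediary Fatigue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A brand seeds one user in each of $T$ rounds, observes the resulting independent cascade, and is rewarded for the distinct users it reaches. The greedy policy is known to earn a $1-1/e$ fraction of the optimal reward in two extreme cases: when each user shares the content without pay at most once, and when she does so without limit. We determine what happens in between. Suppose that a user stops sharing after her $j$th unpaid share with probability $q_j$, where $q_1\le q_2\le\cdots$ are not all zero.

Up to constants, the answer depends on $q_1$ alone. If $q_1>0$, the greedy policy earns an $\Omega(q_1)$ fraction of the adaptive optimum on every network, and improving this ratio by more than an absolute constant factor is NP-hard. If $q_1=0$, it is NP-hard to achieve the ratio $T^{-1+\epsilon}$, although $1/T$ is trivial. In particular, allowing each user two unpaid shares instead of one destroys the guarantee, for every efficient policy and not only for greedy.

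## 1. Introduction

A marketing campaign that runs for many rounds depends on users who pass its content on for free. These users tire. A paid influencer will post the same advertisement again, but her followers will repost it only a few times. Every cascade therefore uses up part of the network that later cascades need.

Two models of this effect have been analyzed. Sun et al. (2018) let users share without limit, and their problem is adaptive submodular in the sense of Golovin and Krause (2011). Wang, Xu and Truong (2019) impose an *intermediary constraint*, under which each user shares without pay at most once. The order of the seeds then matters, but they recover the $1-1/e$ guarantee of the greedy policy by a sample path argument. It is natural to expect the same guarantee when users share at most twice, or tire gradually.

In this paper, we show that this expectation is false, and we determine the correct guarantee. We describe fatigue by a *profile* $q=(q_1,q_2,\dots)$, where $q_j$ is the probability that a user's $j$th unpaid share is her last. For nondecreasing profiles, our two results complete the following table.

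| Profile | Greedy guarantee | NP-hard ratio |
|---|---|---|
| $q\equiv0$ | $1-1/e$ (Sun et al.) | |
| $q_1=1$ | $1-1/e$ (Wang et al.) | |
| $q_1>0$ | $q_1/405$ (Theorem 2) | $Cq_1$, for an absolute constant $C$ (Theorem 3) |
| $q_1=0$, $q\not\equiv0$ | $1/T$ | $T^{-1+\epsilon}$ (Theorem 3) |

The last row includes the constraint "at most $K$ unpaid shares" for every fixed $K\ge2$. Theorem 2 needs no assumption on the network, and it allows different users to have different profiles. We have not optimized its constant.

For the guarantee, we compare an arbitrary adaptive campaign with a single cascade from a fixed seed set. We search backward from a target user, as in the reverse reachable sets of Borgs et al. (2014). At each step, we replace an edge that is redrawn in every round by an edge that is drawn once. The chance that the edge's owner stops sharing pays for this replacement. The closest earlier comparison is Lemma 5 of de Azevedo and Hennebelle (2026). It has the form of our Theorem 1, but it concerns undirected graphs whose edges are never redrawn, and it loses a factor of order $\sqrt T$. For directed graphs with $n$ nodes, their comparison loses $O(\log n/\log\log n)$.

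For the hardness, we build a subnetwork that saturates within one round but hardly wears out across rounds. This lets us encode the expanding sequences of Briest and Krysta (2011). The combinatorial steps adapt the graph product argument of Chalermsook et al. (2013) and the agreement argument of Feige (1998). Strong hardness results for influence maximization are known when the diffusion itself is not submodular (Kempe et al. 2003, Schoenebeck and Tao 2017). Here every round is an ordinary independent cascade, and fatigue alone causes the hardness.

## 2. Problem Formulation

The network is a directed graph $(\mathcal V,\mathcal E)$. Each edge $e$ has an influence probability $p_e\in(0,1]$, and each user $v$ has a reward $r(v)\ge0$. When a user *shares*, each edge $e$ leaving her is drawn afresh and is *live* with probability $p_e$, independently of everything else. The users at the ends of the live edges *receive* the content.

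In each round $t=1,\dots,T$, the agent chooses a seed $s_t$, who shares for pay. Every other user who receives the content in that round and has not *retired* shares once, without pay. After her $j$th unpaid share, user $u$ retires with probability $q_j(u)$, independently of everything else. A retired user can still be seeded.

The agent observes the drawn edges and the retirements before choosing the next seed. A user is *activated* once she has been seeded or has received the content. The agent maximizes the expected total reward of the activated users.

The model of Wang et al. (2019) is the case $q_1=1$. A limit of $K$ unpaid shares is the case $q_j=\mathbf 1\{j\ge K\}$.

### 2.1. Limitations of the existing analyses

Both existing analyses show that inserting extra rounds before a campaign never lowers its reward. This fails for $K=2$.

Let users $x_1$ and $x_2$ each have an edge of probability $1/2$ to a user $y$. If $x_1$ and $x_2$ each receive the content twice, in four different rounds, then $y$ shares $\mathbb E\min\{2,\mathrm{Bin}(4,\frac12)\}=13/8$ times on average. Now insert two earlier rounds in which $x_1$ and $x_2$ receive it together. They both retire, and $y$ shares only $3/2$ times on average. If $y$ has a large audience behind weak edges, the extra rounds lower the reward.

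### 2.2. Notation and definitions

**Rewards:** $f(\pi)$ is the expected reward of policy $\pi$, and $\mathrm{OPT}=\max_\pi f(\pi)$. We write $\Delta_t(s)$ for the expected reward of the users newly activated by seeding $s$, given the history of the first $t$ rounds.

**Approximate greedy policy:** Let $\alpha\ge1\ge\beta>0$. As in Wang et al. (2019), a policy is *$\alpha,\beta$-approximate greedy* if, after every history, it chooses with probability at least $\beta$ a seed $s$ with $\Delta_t(s)\ge\max_{s'}\Delta_t(s')/\alpha$. The greedy policy has $\alpha=\beta=1$. Since $\Delta_t(s)\le\Delta_0(s)$, it always earns at least $\mathrm{OPT}/T$.

**Connections:** Given an edge set $F$, draw each of its edges once. We write "$S\to H$ in $F$" if a path of live edges, possibly of length zero, leads from a node of $S$ to a node of $H$.

## 3. Performance of the Greedy Policy

In this section we assume that $q_j(u)\ge\delta>0$ for all $j$ and $u$. We link the greedy policy to the optimal policy through a static benchmark. Section 3.1 shows that greedy earns a constant fraction of the benchmark. The remaining sections show that no policy earns more than $O(1/\delta)$ times the benchmark.

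### 3.1. A static benchmark

A *copy* of user $s$ is a new node without incoming edges. It has its own edges to the followers of $s$, with the same probabilities. Let $S$ be a finite set of copies, and draw every edge once. We say that $S$ *covers* $v$ if $S$ contains a copy of $v$ or $S\to v$. Let $\sigma(S)$ be the expected reward of the covered users. The function $\sigma$ is monotone and submodular.

**Lemma 1.** *If $|S|\le T$ and $\pi$ is $\alpha,\beta$-approximate greedy, then $\sigma(S)\le3(\alpha/\beta)f(\pi)$.*

*Proof.* We use a coupling like the realization matrix of Wang et al. (2019). In the benchmark, give the edges leaving each user the values that they will take at her first share under $\pi$. Draw the edges of the copies independently.

Let $I_t$ be the set of users activated in the first $t$ rounds, and let $f_t$ be its expected reward. Every user in $I_t$ has shared, so no live benchmark edge leaves $I_t$. Given the history, the edges leaving all other nodes have their original distribution.

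Consider the users outside $I_t$ that are covered by one copy of $s$. The paths to them avoid $I_t$. The user $s$, together with the users reached without passing through $s$, contributes at most $\Delta_t(s)$ in conditional expectation. The users reached through $s$ also contribute at most $\Delta_t(s)$. Hence
$$\sigma(S)\le f_t+2T\,\mathbb E\max_s\Delta_t(s)\le f(\pi)+2T\frac{\alpha}{\beta}(f_{t+1}-f_t).$$
Averaging over $t=0,\dots,T-1$ proves the claim. ∎

### 3.2. Fixing one edge for all rounds

We need a class of processes that contains all campaigns and is closed under fixing an edge. A *state* $(H,F)$ consists of a set $H$ of target nodes and a set $F$ of edges, none of which starts in $H$.

**Definition 1.** A *run* on $(H,F)$ is a process on a finite probability space with a filtration $(\mathcal F_t)_{t=0}^T$ and a stopping time $\tau\in\{1,\dots,T,\infty\}$. Each round $t\le\min\{\tau,T\}$ has

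- a source $z_t$ and a set $N_t\supseteq D_{t-1}$ of silent nodes, both $\mathcal F_{t-1}$-measurable;
- a set $L_t\subseteq F$ of live edges and a set $D_t\supseteq D_{t-1}$ of retired nodes, both $\mathcal F_t$-measurable, where $D_0=\emptyset$.

Let $B_t$ be the set of nodes reachable from $z_t$ along edges of $L_t$ that start outside $N_t$. On $\{\tau\ge t\}$ we require:

- **(R1)** Given $\mathcal F_{t-1}$, the set $L_t$ contains each $e\in F$ independently with probability $p_e$.
- **(R2)** $\mathbb P(\tau=t\mid\mathcal F_{t-1},L_t)\le\delta\,\mathbf 1\{B_t\cap H\ne\emptyset\}$.
- **(R3)** $\mathbb P(u\in D_t\mid\mathcal F_{t-1},L_t,\tau>t,D_t\setminus\{u\})\ge\delta$ for every $u\in B_t\setminus(H\cup N_t)$.

The *value* and the *weights* of the run are
$$A=\mathbb P(\tau<\infty),\qquad W(z)=\delta\sum_{t=1}^T\mathbb P(\tau\ge t,\ z_t=z).$$

If no edge of $F$ enters $H$, then $B_t$ meets $H$ only when $z_t\in H$. In that case (R2) gives
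$$A\le\sum_{z\in H}W(z).\tag{1}$$

Otherwise, let $e\in F$ be an edge from a node $c$ into $H$, and let $p=p_e$. The two *children* of the state are
$$(H^+,F^+)=\big(H\cup\{c\},\ F\setminus\{\text{edges leaving }c\}\big),\qquad(H^-,F^-)=(H,\ F\setminus\{e\}).$$
They correspond to $e$ being live in all rounds and in none. When $p=1$, terms with coefficient $1-p$ are omitted.

**Lemma 2.** *For every run on $(H,F)$ there are runs on the two children such that*
$$A=pA^++(1-p)A^-,\qquad W=pW^++(1-p)W^-,\qquad W^+\le W.$$

*Proof.* We construct a martingale $\mu_t\in[0,1]$ with $\mu_0=p$. We then draw a bit $X$ with $\mathbb P(X=1\mid\mathcal F_T)=\mu_T$, and condition the run on $X$.

*The martingale.* Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $L_t\setminus\{e\}$. Let $B_t^-$ be defined like $B_t$, but without the edge $e$. Call round $t$ *critical* if $c\in B_t^-\setminus N_t$ and $B_t^-\cap H=\emptyset$. This event is $\mathcal G_t$-measurable. In noncritical rounds, and after time $\tau$, put $\mu_t=\mu_{t-1}$.

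In a critical round, let
$$a=\mathbb P(\tau=t\mid\mathcal G_t),\qquad b=\mathbb P(\tau>t,\ c\in D_t\mid\mathcal G_t).$$
By (R1) and (R2), $a\le\delta p$. By (R3), $b\ge\delta(1-a)$. Put
$$\mu_t=\begin{cases}1&\text{if }\tau=t,\\ p-a(1-p)/b&\text{if }\tau>t\text{ and }c\in D_t,\\ p&\text{otherwise.}\end{cases}$$
The middle value lies in $[0,p]$, because $a(1-p)\le\delta p(1-a)\le pb$. Also, $\mathbb E(\mu_t\mid\mathcal G_t)=p$.

The process $\mu$ leaves $p$ only when the run stops or $c$ retires, and no later round is critical. Therefore
$$\mathbb P(X=1\mid\mathcal G_t)=\mu_{t-1},\qquad\text{and}\qquad\mu_{t-1}\le p\ \text{ on }\{\tau\ge t\}.\tag{2}$$

*The child runs.* Condition on $X=1$ or on $X=0$, and replace $L_t$ by $L_t\cap F^+$ or $L_t\cap F^-$, respectively. Keep the filtration and all other variables. Property (R1) follows from (2). It suffices to check (R2) and (R3) with additional conditioning on deleted edges, since we can then average over these edges. Note that the new sets $B_t$ are contained in the old ones, and that in the first child the new set meets $H^+$ whenever $B_t^-$ does.

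Consider (R2). In a noncritical round, $B_t$ meets $H$ if and only if $B_t^-$ does, and $X$ is independent of $\{\tau=t\}$ given $\mathcal G_t$. So the bound is inherited. In a critical round, $B_t^-$ meets $H^+$. The probability of stopping given $\mathcal G_t$ and $X$ is then $a/p\le\delta$ if $X=1$, and zero if $X=0$.

Consider (R3). If $u\ne c$, the conditioning variables determine $\mu_t$, so conditioning on $X$ changes nothing. The case $u=c$ arises only for $X=0$. The likelihood $1-\mu_t$ of this outcome is at least as large when $c$ retires as when she does not. So the conditioning cannot lower the probability that $c$ retires.

The two identities follow from the law of total probability. Finally, by (2),
$$pW^+(z)=\delta\sum_t\mathbb E\big[\mu_{t-1}\mathbf 1\{\tau\ge t,\ z_t=z\}\big]\le pW(z).\qquad∎$$

### 3.3. Bounding the value of a run

Fix a set $S$ of nodes. For a state $(H,F)$, define
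$$\Psi=\mathbb P(S\to H\text{ in }F),\qquad\lambda(z)=\mathbb P(z\to H\text{ and }S\not\to H\text{ in }F).$$
We will bound $A$ in terms of $\Psi$ and $\sum_zW(z)\lambda(z)$ by applying Lemma 2 until (1) holds. The order of the edges matters, and some edges will have to be postponed.

Given a set $Q\subseteq F$ of postponed edges, all of which enter $H$, define
$$\hat\Psi=\mathbb P(S\to H\text{ in }F\setminus Q),\qquad\hat\lambda(z)=\mathbb P(z\to H\text{ in }F\setminus Q,\ \ S\not\to H\text{ in }F).$$
We track the two potentials
$$J=(1+2\Psi)\sum_zW(z)\lambda(z),\qquad\hat J=(1+2\Psi)\sum_zW(z)\hat\lambda(z).$$
In the children, $Q$ is replaced by $Q\cap F^\pm$. If $e\notin Q$, then each of $\Psi,\hat\Psi,\lambda,\hat\lambda$ is the average of its values in the children, with weights $p$ and $1-p$.

We use one known correlation inequality.

**Lemma 3** (van den Berg, Häggström and Kahn 2006, Theorem 3.2). *In a directed graph with independently drawn edges, let $C$ be the set of nodes reachable from $S$. Conditional on $C\cap H=\emptyset$, any two decreasing functions of $C$ have nonnegative covariance.*

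The cited theorem has a single source and increasing functions. To obtain this form, join a new source to $S$ by edges of probability one, and change signs.

For an edge $e\in F\setminus Q$ from $c$ into $H$, define $d=\hat\Psi^+-\hat\Psi^-$ and $g=\sum_zW(z)\gamma(z)$, where
$$\gamma(z)=\mathbb P\big(z\to c\text{ and }z\not\to H\text{ in }F^-\setminus Q,\ \ S\not\to H\cup\{c\}\text{ in }F^-\big).$$
Thus $d$ measures the importance of $e$ to $S$, and $g$ measures its importance to the sources of the run.

**Lemma 4.** *Suppose that $\Psi\le1/4$.*

*(a) Adding $e$ to $Q$ leaves $\Psi$ and $J$ unchanged, lowers $\hat\Psi$ by $pd$, and lowers $\hat J$ by at least $pg$.*

*(b) The runs of Lemma 2 satisfy*
$$pJ^++(1-p)J^-\le J+2p(1-p)\,dg\qquad\text{and}\qquad(1-p)J^-\le J.$$
*The same two inequalities hold for $\hat J$.*

*Proof.* Adding $e$ to $Q$ turns $\hat\Psi$ into $\hat\Psi^-$ and lowers $\hat\lambda(z)$ by exactly $p\gamma(z)$. This proves (a).

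For (b), fix $z$ and let $\ell$ stand for either $\lambda(z)$ or $\hat\lambda(z)$. If a node does not reach $H$, then no live path from it uses an edge of $Q$. Hence
$$0\le\Psi^+-\Psi^-\le d,\qquad\ell^+-\ell^-\le\gamma(z).\tag{3}$$

Let $C$ be the set reachable from $S$ in $F^-$. If $C\cap H=\emptyset$, every live path from $z$ to $H$ avoids $C$. Given $C$, the edges that start outside $C$ have their original distribution. So the conditional probability that $z\to H$, in $F^-$ or in $F^-\setminus Q$, is a decreasing function of $C$. The indicator of $c\notin C$ is also decreasing. Lemma 3 gives
$$\ell^+\ge\ell^-\frac{1-\Psi^+}{1-\Psi^-},\qquad\text{and therefore}\qquad\ell\ge\ell^-\frac{1-\Psi}{1-\Psi^-}.$$
Since $(1-x)(1+2x)$ increases on $[0,1/4]$ and $\Psi^-\le\Psi$, we obtain
$$(1+2\Psi^-)\ell^-\le(1+2\Psi)\ell.\tag{4}$$
Together with $(1-p)W^-\le W$, this proves the second inequality.

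For the first, we use $(1-p)W^-=W-pW^+$ to write the contribution of $z$ to the left side as
$$W^+(z)\Big[(1+2\Psi)\ell+2p(1-p)(\Psi^+-\Psi^-)(\ell^+-\ell^-)\Big]+\big(W(z)-W^+(z)\big)(1+2\Psi^-)\ell^-.$$
Now apply (3), (4) and $0\le W^+\le W$, and sum over $z$. ∎

The error term in (b) is small when $g$ is at most a multiple of $d$, because it is then bounded by the variance of a martingale. We postpone the other edges. By (a), they carry little of the probability that $S$ reaches $H$, so we can afford a larger multiple when we return to them. This is a stopping time argument of Calderón–Zygmund type.

**Theorem 1.** *For every run and every set $S$,*
$$A\le132\,\Psi+3\sum_zW(z)\lambda(z).$$

*Proof.* We perform a random search in phases $j=0,1,\dots$, with thresholds $y_j=2^{-j}/32$. Each phase starts with $Q=\emptyset$. At each step, apply the first rule that fits.

1. If $\Psi>1/4$ or $\hat\Psi\ge y_j$, *abort*.
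2. If no edge of $F$ enters $H$, *finish*.
3. If no edge of $F\setminus Q$ enters $H$, start the next phase.
4. Take an edge $e\in F\setminus Q$ entering $H$. If $0<d<2y_j^2g$, *postpone* $e$ by adding it to $Q$. Otherwise *examine* $e$ by moving to the two child runs with probabilities $p$ and $1-p$.

The search has bounded length. Indeed, $\hat\Psi$ has finitely many possible values. Once $y_j$ is below all the positive ones, rule 4 is reached only with $\hat\Psi=0$. Then $d=0$, and nothing is postponed.

Redefine $J=\hat J=0$ at aborted positions. Let $A_0,\Psi_0,J_0$ be the initial values. Both $A$ and $\Psi$ are martingales along the search. At a finished position, $\Psi=0$ and $\lambda(z)=\mathbf 1\{z\in H\}$, so (1) says that $A\le J$. Hence
$$A_0\le\mathbb P(\text{abort})+\mathbb E J_{\rm end}.\tag{5}$$

Let $m_j$ be the expected value of $\Psi$ at the start of phase $j$, counted as zero if the phase is not reached. Put
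$$M=J_0+\sum_j\frac{2m_j}{y_j}<\infty.$$

*Examinations.* Give an examination in phase $j$ the *cost* $p(1-p)d^2/y_j^2$ if its first child is not aborted, and cost zero otherwise. By Lemma 4(b) and rule 4, the expected increase of $J$ is at most the cost, and so is that of $\hat J$. Let $b_j$ be the expected total cost of phase $j$.

Consider $\phi(x)=1-(1-x/y_j)_+^2$. This function is concave and nondecreasing, it is at most $2x/y_j$, and it equals one for $x\ge y_j$. A postponement does not increase $\phi(\hat\Psi)$. An examination lowers its expectation by at least the cost. This follows from concavity when the cost is zero. Otherwise both children have $\hat\Psi<y_j$, where $\phi$ is quadratic, and the decrease equals the cost. Therefore
$$b_j+\mathbb P(\text{abort in phase }j\text{ with }\hat\Psi\ge y_j)\le2m_j/y_j.\tag{6}$$

The search aborts with $\Psi>1/4$ with probability at most $4\Psi_0$. Also, $\mathbb EJ_{\rm end}\le J_0+\sum_jb_j$. So (5) and (6) give
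$$A_0\le4\Psi_0+M.\tag{7}$$

*Postponements.* At the start of phase $j$ we have $\hat J=J$, and $\hat J$ stays nonnegative. By Lemma 4(a),
$$\mathbb E\sum_{e\text{ postponed in phase }j}pg\ \le\ J_0+\sum_{i\le j}b_i\ \le\ M.$$

The nonnegative difference $\Psi-\hat\Psi$ is zero at the start of the phase. Examinations preserve its expectation, and each postponement raises it by $pd\le2y_j^2\,pg$. When rule 3 applies, $\hat\Psi=0$. Hence $m_{j+1}\le2y_j^2M$, and
$$M\le J_0+64\Psi_0+8M\sum_{j\ge0}y_j=J_0+64\Psi_0+\frac M2.$$
Thus $M\le2J_0+128\Psi_0$. Since $J_0\le\frac32\sum_zW(z)\lambda(z)$, the theorem follows from (7). ∎

### 3.4. Performance guarantee of the approximate greedy policy

**Theorem 2.** *Suppose that $q_j(u)\ge\delta>0$ for all $j$ and $u$. On every network and for every horizon, every $\alpha,\beta$-approximate greedy policy $\pi$ satisfies*
$$f(\pi)\ge\frac{\beta\,\delta}{405\,\alpha}\,\mathrm{OPT}.$$

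*Proof.* Build a set $S$ of $T$ copies by repeatedly adding the copy that increases $\sigma$ the most. By submodularity, every further copy $z$ satisfies
$$\sigma(S\cup\{z\})-\sigma(S)\le\sigma(S)/T.\tag{8}$$

Fix a deterministic optimal policy $\pi^*$. Add a new copy $(s,t)$ of each user $s$ for each round $t$. Let $x(s,t)=\mathbb P(s_t=s)$, so that $\sum_zx(z)=T$.

Fix a user $v$, and give every copy of $v$ an edge of probability one to $v$. Let $H=\{v\}$, and let $F$ consist of all edges that do not start at $v$. We view $\pi^*$ as a run on $(H,F)$:

- All edges are drawn afresh in each round, and the seed uses the edges of $z_t=(s_t,t)$.
- The set $D_t$ consists of the retired users and $z_1,\dots,z_t$, and $N_t=D_{t-1}\cup\{s_t\}$.
- In the round in which $v$ is first activated, the run stops with probability $\delta$. Otherwise it never stops.

Properties (R1) and (R2) are immediate. Every node of $B_t\setminus(H\cup N_t)$ is either $z_t$ or a user who shares without pay in round $t$, so (R3) holds too. Since $W\le\delta x$, Theorem 1 gives
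$$\delta\,\mathbb P(\pi^*\text{ activates }v)\le132\,\mathbb P(S\text{ covers }v)+3\delta\sum_zx(z)\,\mathbb P(z\text{ covers }v\text{ and }S\text{ does not}).$$

Multiply by $r(v)$, sum over $v$, and apply (8). This gives $\delta\,\mathrm{OPT}\le135\,\sigma(S)$. Lemma 1 completes the proof. ∎

Lemma 1 uses only the part of $\Delta_t(s)$ that travels through users who have never been activated. A policy that maximizes this part has the same guarantee. It does not need to know the profiles or to observe retirements.

## 4. Hardness of Approximation

We now fix one profile $q\not\equiv0$, common to all users, and let $k=\min\{j:q_j>0\}$. All rewards equal one, and all networks are acyclic. To *approximate within ratio $\rho$* means to output a number in $[\rho\,\mathrm{OPT},\mathrm{OPT}]$.

The reduction uses two kinds of subnetworks. A *fuse* is a long path of edges of probability one. It transmits $k$ times and then, with high probability, never again. A *limiter* produces about the same output however many of its inputs share, and it can be used many times. It keeps each cascade so sparse that few of its users are reached twice.

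### 4.1. Auxiliary lemmas

Let $m$ and $\Gamma$ be positive integers with $\Gamma q_1\le1/128$. Put
$$a=\frac1{512\,\Gamma^2},\qquad\theta=4a,\qquad\zeta=\frac{a^2}{8m},\qquad\ell=1+\frac{4m}a,\qquad w=\frac{\Gamma\ell}{\zeta^2}.$$
A limiter has $\ell$ layers of $w$ users each. Each of its $m$ inputs has an edge of probability $\theta/m$ to every user in the first layer. Every user has an edge of probability $(1+a)/w$ to every user in the next layer.

**Lemma 5.** *(a) Consider a round whose seed lies outside the limiter. Whichever inputs share and whichever users have retired, the expected number of shares in the last layer is at most $\theta w$.*

*(b) Suppose that the limiter is never seeded, and that its inputs share in exactly $\Gamma$ rounds, according to a fixed schedule. In each of these rounds, the expected number of shares in the last layer is at least $\theta w/16$.*

*Proof.* If a fraction $x$ of one layer shares, a user in the next layer receives the content with probability
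$$h(x)=1-\Big(1-\frac{1+a}w\Big)^{wx}.$$
This function is concave and increasing. Since $w\ge4/a$, it lies between $1-e^{-(1+a)x}$ and $1-e^{-(1+2a)x}$. From $z-z^2/2\le1-e^{-z}\le z/(1+z/2)$ we obtain
$$h(\theta)\le\theta,\qquad h(2\theta)\le2\theta-\zeta,\qquad\Big(1-\frac a8\Big)h(x)\ge\Big(1+\frac a2\Big)x\quad\text{for }0\le x\le\frac a2.\tag{9}$$

For (a), the expected fraction of the first layer that shares is at most $\theta$. Jensen's inequality and $h(\theta)\le\theta$ extend this bound to every layer.

For (b), let $X_{t,i}$ be the fraction of layer $i$ that shares in the $t$th of the $\Gamma$ rounds. Given the behavior of the earlier layers in all rounds, the users of layer $i$ are independent. By Chebyshev's inequality and a union bound, with probability at least $1-\Gamma\ell/(4w\zeta^2)=3/4$, every $X_{t,i}$ is within $\zeta$ of its conditional mean. Assume that this event occurs.

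By (9) and induction on $i$, every $X_{t,i}$ and every conditional probability of receiving is at most $2\theta=8a$. A retired user has either retired after her first share or received in two rounds. So the conditional probability that a given user has retired before round $t$ is at most
$$8a\Gamma q_1+\frac{(8a\Gamma)^2}2\le\frac a8.$$
This event is conditionally independent of whether she receives in round $t$. Hence
$$X_{t,1}\ge\Big(1-\frac a8\Big)\frac\theta m-\zeta\ge\frac a{2m}.$$
Using (9) and $\zeta=\frac a4\cdot\frac a{2m}$, we get by induction
$$X_{t,i+1}\ge\Big(1+\frac a2\Big)\min\Big\{X_{t,i},\frac a2\Big\}-\zeta\ge\Big(1+\frac a4\Big)\min\Big\{X_{t,i},\frac a2\Big\}.$$
Since $(1+a/4)^{\ell-1}\ge m$, we conclude that $X_{t,\ell}\ge a/2=\theta/8$. ∎

We next describe the combinatorial problem that our networks encode. A *system* consists of a horizon $T$, a ground set divided into $G$ groups of $m$ elements each, and a family of subsets of the ground set.

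Consider a sequence of at most $T$ sets from the family. A position $t$ and a group form a *$k$-new pair* if the $t$th set contains an element of the group that lies in fewer than $k$ earlier sets. Let $\nu_k$ be the largest number of $k$-new pairs in any sequence. A sequence is *perfect* if each group meets exactly $\Gamma$ of its sets, and all of these pairs are $1$-new.

**Lemma 6.** *Given a system and $\Gamma$ with $\Gamma q_1\le1/128$, we can construct a network with horizon $T$ and a number $U>0$, in time polynomial in $T$, $\Gamma$ and the size of the system, such that:*

*(a) if there is a perfect sequence, then $\mathrm{OPT}\ge G\Gamma U/44$;*

*(b) in all cases, $\mathrm{OPT}\le(\nu_k+1)U$.*

*Proof.* A *block* has one limiter for each group and one fuse for each element. The last user of a fuse is an input of the limiter of its group. Each fuse has $\ell'=O(\log(2TGm))$ users, where $\ell'$ is chosen so that
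$$TG^2m(1-q_k)^{\ell'}\le1/4.$$
Let $n_1$ be the number of users in the fuses and limiters of one block. Each user in the last layer of a limiter has edges of probability $1/T$ to $\Lambda=8Tn_1$ private *leaves*.

The network consists of $R=4T^2G/\theta$ blocks and one *influencer* for each set in the family. The influencer has edges of probability one to the first users of the fuses of her elements, in all blocks. Put $U=R\theta w\Lambda/T$.

For (a), seed the influencers of a perfect sequence. Whenever a set meets a group, it triggers an unused fuse of that group. So every limiter has input in exactly $\Gamma$ rounds. Condition on the behavior of the fuses and apply Lemma 5(b). Each share in a last layer activates at least
$$\frac\Lambda T\Big(1-\frac1T\Big)^{T-1}\ge\frac\Lambda{eT}$$
new leaves in expectation. The expected reward is therefore at least $G\Gamma U/(16e)\ge G\Gamma U/44$.

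For (b), consider any policy, and draw all retirement decisions in advance. Call a block *good* if it is never seeded and each of its fuses has a user who would retire after her $k$th unpaid share. The expected number of other blocks is at most $T+RGm(1-q_k)^{\ell'}$. A fuse in a good block transmits only the first $k$ times it is triggered. So a good block has at most $\nu_k$ pairs of a round and a limiter with input. Any block has at most $TG$ such pairs.

By Lemma 5(a), each such pair produces at most $\theta w$ last-layer shares in conditional expectation, unless the limiter contains the current seed. Limiters that contain the current seed produce at most $Tw$ last-layer shares in total. Each last-layer share activates at most $\Lambda/T$ leaves in expectation. The seeds, fuses and limiters together contain at most $T+Rn_1$ users. Therefore
$$\frac{\mathrm{OPT}}U\le\nu_k+\frac{T^2G}R+TG^2m(1-q_k)^{\ell'}+\frac T{\theta R}+\frac{T+Rn_1}U.$$
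Each of the last four terms is at most $1/4$. ∎

### 4.2. Major result

We reduce from two standard problems. Each is NP-hard for every fixed $\epsilon\in(0,1/2)$.

**Independent set** (Håstad 1999, Zuckerman 2007). Given a graph on $n$ vertices, distinguish independence number at least $n^{1-\epsilon}$ from independence number at most $n^\epsilon$.

**Label cover** (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). We are given a simple bipartite graph whose right vertices all have the same degree, and a map $\varphi_{uv}:\Sigma\to\Sigma$ for each edge $(u,v)$. The alphabet $\Sigma$ depends only on $\epsilon$. A labeling satisfies $(u,v)$ if $\varphi_{uv}$ sends the label of the left vertex $u$ to the label of the right vertex $v$. Distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than an $\epsilon$ fraction.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every fixed profile $q\not\equiv0$.*

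*(i) If $q_1=0$, then for every $\epsilon>0$ it is NP-hard to approximate $\mathrm{OPT}$ within ratio $T^{-1+\epsilon}$.*

*(ii) If $0<q_1<1/C$, it is NP-hard to approximate $\mathrm{OPT}$ within ratio $Cq_1$.*

*Proof.* (i) Take an independent set instance, and let $b=\lceil2/\epsilon\rceil$. The ground set is a single group consisting of all $b$-tuples of vertices. Call two tuples *adjacent* if they are adjacent in some coordinate. The independence number of this product graph is the $b$th power of the original one.

For each tuple $x$, the family has a set $Z_x$ consisting of $x$ and its neighbors. Put $T=n^b$ and $\Gamma=\lceil n^{1-\epsilon}\rceil^b$. This value of $\Gamma$ is allowed because $q_1=0$. In the first case of the independent set problem, $\Gamma$ pairwise nonadjacent tuples give a perfect sequence. So $\mathrm{OPT}\ge T^{1-\epsilon}U/44$.

In the second case, consider a sequence $Z_{x_1},Z_{x_2},\dots$. For each $k$-new position $t$, choose a witness $x_t'\in Z_{x_t}$ that lies in fewer than $k$ earlier sets.

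- Suppose that $x_t'=x_t$. Then fewer than $k$ earlier tuples are equal or adjacent to $x_t$. Greedy coloring splits these positions into $k$ independent sets of distinct tuples. So there are at most $kT^\epsilon$ of them.
- Otherwise, record a coordinate in which $x_t$ and $x_t'$ are adjacent, together with their two entries there. If an earlier position $s$ has the same record, then $x_t'\in Z_{x_s}$. So each record occurs at most $k$ times, and there are at most $kbn^2\le kbT^\epsilon$ such positions.

By Lemma 6, $\mathrm{OPT}\le k(b+2)T^\epsilon U$. The two cases differ by a factor $\Omega(T^{1-2\epsilon})$. Since $\epsilon$ is arbitrary, (i) follows.

(ii) Let $C=50000$ and $\Gamma=\lfloor1/(128q_1)\rfloor$. Take a label cover instance with $\epsilon=\Gamma^{-3}$. We may assume that the right degree is at least $1/\epsilon$, because one edge at each right vertex can always be satisfied. Let $T$ be the number of left vertices.

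Create a group for each right vertex $v$ and each tuple $(u_1,\dots,u_\Gamma)$ of distinct neighbors of $v$. Its elements are the pairs $(i,y)\in\{1,\dots,\Gamma\}\times\Sigma$. Since $\Gamma$ is constant, there are polynomially many groups.

For each left vertex $u$ and label $x$, define a set $Z_{u,x}$. In each group with $u_i=u$, this set has the *color* $y=\varphi_{uv}(x)$. It contains $(i,y)$ and all elements $(i',y')$ with $y'\ne y$.

Given a labeling that satisfies all edges, list the corresponding set of each left vertex. Each group meets exactly $\Gamma$ of these sets, all with the same color $y$. Its element $(i,y)$ lies only in the set of $u_i$. The sequence is perfect, and $\mathrm{OPT}\ge G\Gamma U/44$.

Now suppose that no labeling satisfies more than an $\epsilon$ fraction of the edges. Given any sequence, label each left vertex according to the first of its sets that appears, or arbitrarily if none does. Say that two neighbors of $v$ *agree* if their labels have the same image at $v$.

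Two random distinct neighbors of a random $v$ agree with probability at most $\epsilon$. Otherwise, giving each $v$ the image of the label of a random neighbor would satisfy more than an $\epsilon$ fraction of the edges in expectation. So at most a fraction $\binom\Gamma2\epsilon$ of the groups contain an agreeing pair.

Fix a group. While only one color has appeared in it, a $1$-new pair requires the first set of some $u_i$. Once two colors have appeared, every element of the group has been used. So the group has at most $\Gamma+1$ new pairs, and at most two if it contains no agreeing pair. Here $k=1$, and
$$\nu_1\le2G+(\Gamma+1)\binom\Gamma2\epsilon\,G\le3G.$$
By Lemma 6, $\mathrm{OPT}\le4GU$. The two cases differ by a factor of at least $\Gamma/176$, which exceeds $1/(Cq_1)$ because $\Gamma\ge1/(256q_1)$. ∎

Suppose that the $q_j$ are rational and computable in time polynomial in $j$. The reward of a polynomial-time policy can then be estimated by simulation, so Theorem 3 also limits policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the other direction, when rewards lie between two positive constants, sampling gives a polynomial-time approximate greedy policy. Combining Theorems 2 and 3 yields the classification.

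**Corollary 1.** *Let $q\not\equiv0$ be a nondecreasing, efficiently computable profile, let rewards lie between two positive constants, and assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

- *If $q_1>0$, the best worst-case ratio of a polynomial-time policy is $\Theta(q_1)$, with absolute implied constants.*
- *If $q_1=0$, the ratio $\Omega(1/T)$ is attainable, and $T^{-1+\epsilon}$ is not attainable for any $\epsilon>0$. This includes a limit of $K$ unpaid shares for every fixed $K\ge2$.*

*In both cases an approximate greedy policy achieves the attainable ratio.*

Neither theorem uses monotonicity of the profile directly. For a general profile they give a guarantee of order $\inf_jq_j$ and hardness at order $q_1$, and we leave the gap between the two open.
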